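\documentclass[aps,pra,onecolumn,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{\bf Theorem}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Tr}{{\rm Tr}}
\newcommand{\re}{{\rm Re}\,}
\newcommand{\im}{{\rm Im}\,}

\begin{document}

\title{Fisher information and asymptotic normality for infinite-dimensional\\ quantum Markov chains without a spectral gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gu\c{t}\u{a}'s theorem on local asymptotic normality of mixing quantum Markov chains is extended to systems of infinite dimension, with unbounded interactions and with no spectral gap or rate of mixing. Under a condition of Kipnis--Varadhan type on the time-reversed chain, both the joint state and the output alone converge in the strong sense of Le Cam to a coherent state model. For chains with detailed balance or a sector inequality, asymptotic normality holds if and only if the quantum Fisher information per atom is finite. For chains with a pure stationary state, the condition is necessary and sufficient for the limit theorem to hold for all regular families with a given tangent vector. Some condition is needed: we construct a mixing chain with Fisher information exactly $4n$ whose limit model is not Gaussian and whose output carries no information. For the Jaynes--Cummings maser, asymptotic normality in the cavity frequency is decided by a Diophantine series.
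\end{abstract}

\maketitle

\section{Introduction}

Local asymptotic normality (LAN) reduces a statistical problem with many samples to a problem about one Gaussian shift. Its quantum version was first developed for independent copies of a state \cite{GK06,KG09}. It has since become a tool in quantum system identification, where the samples are correlated and the unknown quantity is a dynamical law.

The standard setting is a cavity with Hilbert space $\cH$, crossed by a stream of atoms. Each atom has Hilbert space $\cK$ and arrives in the same pure state $\psi$. One passage is described by an isometry $V_\theta\varphi=U_\theta(\varphi\otimes\psi)$, and $n$ passages by its iterate
$$
V_\theta(n):\cH\to\cH\otimes\cK^{\otimes n}.
$$
One would like to know when the joint state $V_\theta(n)\varphi$ is asymptotically Gaussian, and whether the outgoing atoms (the output) contain all of its information about $\theta$.

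Gu\c{t}\u{a} \cite{Guta} treated a mixing chain with $\dim\cH<\infty$ and $V_\theta=e^{-i\theta H}V_0$, where we have moved the reference parameter to $0$. His Theorem 4 says that for $\theta=u/\sqrt n$ the inner products of the joint states converge, up to phases, to those of coherent states. The quantum Fisher information per atom is
\begin{equation}\label{eq.old}
F=4\left[\langle H^2\rangle+\left\langle\{H,({\rm Id}-T)^{-1}(K)\}\right\rangle\right],\qquad K=V_0^*HV_0 .
\end{equation}
Here $T$ is the transition operator, $\langle\cdot\rangle$ is the stationary expectation, and $\langle H\rangle=0$. Gu\c{t}\u{a} and Kiukas \cite{GK15} obtained strong convergence and showed that the output alone has the same limit. Continuous time and several parameters are treated in \cite{CBG,GK17}. Most recently, Girotti, Kiukas and Gu\c{t}\u{a} \cite{GKG} covered irreducible periodic chains and growing neighbourhoods.

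In all these works the system is finite-dimensional, so the eigenvalue $1$ of $T$ is isolated. To our knowledge, infinite-dimensional systems have been studied only in particular models, such as the damped atom maser \cite{CHG} and linear systems \cite{Levitt}. The restriction matters even for the motivating example. A cavity mode is an oscillator, and when it is driven by thermal atoms it is mixing but relaxes arbitrarily slowly \cite{BP,Bruneau}.

In Theorem \ref{th.lan} we prove strong LAN, for the joint state and for the output, on arbitrary separable Hilbert spaces. Mixing is assumed in the same sense as in \cite{Guta}, with no rate. Besides smoothness, the only further hypothesis is that a Poisson equation has approximate solutions. This is automatic in finite dimension. Theorem \ref{th.converse} gives converses. In particular, for chains satisfying a sector inequality, LAN is equivalent to finiteness of the Fisher information per atom.

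The relevant Poisson equation belongs to the time-reversed chain and differs from the one in \eqref{eq.old}. Theorem \ref{th.counter} shows that this distinction is essential. It gives a mixing chain with bounded $H$ and $K=0$, so that \eqref{eq.old} is trivially well defined, for which LAN fails. By contrast, a smooth family of classical Markov chains needs only ergodicity, because its score is a martingale \cite{HJL}.

Several ideas are borrowed. The dual Dirichlet norm, the resolvent estimates and the sector inequality come from the central limit theory of classical Markov processes \cite{KV,Varadhan,KLO}. The use of correctors to obtain semigroup limits goes back to \cite{Kurtz}. The time reversal is implemented by the coherent absorber of \cite{SRZ}, which was used for estimation in \cite{YHP,Godley}.

The next two sections prepare the statistical and dynamical tools. Section \ref{sec.main} contains the main results and Section \ref{sec.ex} the two examples. A perturbation theorem is proved in the appendix.

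\section{Local asymptotic normality for quantum states}

All Hilbert spaces are separable, inner products are antilinear in the first argument, and operators are extended by the identity on the factors on which they do not act. For a vector $f$ in a Hilbert space, $\chi(f)$ denotes the coherent state in the associated Fock space, so that
$$
\langle\chi(f),\chi(g)\rangle=\exp\left(\langle f,g\rangle-\tfrac12\|f\|^2-\tfrac12\|g\|^2\right).
$$
A sequence of models $\{\rho^n_u:u\in\mathbb{R}^p\}$ \emph{converges strongly} to $\{\rho_u:u\in\mathbb{R}^p\}$ if for every compact set $\mathcal U$ there are channels $\Gamma_n,\Gamma_n'$ with
$$
\sup_{u\in\mathcal U}\|\Gamma_n(\rho_u^n)-\rho_u\|_1\to0,\qquad
\sup_{u\in\mathcal U}\|\rho_u^n-\Gamma'_n(\rho_u)\|_1\to0 .
$$
By LAN we mean strong convergence to $\{\chi(\Lambda(u))\}$ for a real linear map $\Lambda$. This model has quantum Fisher information $4\|\Lambda(u)\|^2$ in the direction $u$.

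The following criterion adapts the passage from inner products to channels in \cite{GK15}. It allows an unobserved factor of infinite dimension.

\begin{thm}\label{th.strong}
Let $\psi^n_u\in\cH'\otimes\mathcal F_n$ and $\chi_u\in\mathcal F$ be unit vectors, with $u\mapsto\chi_u$ continuous, and let $\omega$ be a state on $\cH'$. Suppose that, uniformly for $u,v$ in compact sets,
$$
\left\|\Tr_{\mathcal F_n}|\psi^n_v\rangle\langle\psi^n_u|-\langle\chi_u,\chi_v\rangle\,\omega\right\|_1\to0 .
$$
Then the reduced states of $\psi_u^n$ on $\mathcal F_n$, alone or together with any tensor factor of $\cH'$, converge strongly to $\{\chi_u\}$.
\end{thm}

\begin{proof}
Let $\Phi\in\cH'\otimes\cH''$ purify $\omega$. Fix $\delta>0$ and choose $u_1,\dots,u_m$ such that every $\chi_u$ with $u\in\mathcal U$ is within $\delta$ of some $\chi_{u_i}$. Taking traces in the hypothesis shows that, for large $n$, the corresponding vectors $\psi_u^n$ and $\psi^n_{u_i}$ are within $2\delta$. Consider
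$$
m^{-1/2}\sum_i|i\rangle\otimes\psi^n_{u_i}\qquad\text{and}\qquad m^{-1/2}\sum_i|i\rangle\otimes\Phi\otimes\chi_{u_i}.
$$
The trace distance between their reduced states on $\mathbb{C}^m\otimes\cH'$ tends to $0$, so the fidelity tends to $1$. By Uhlmann's theorem \cite{Uhlmann}, the fidelity is the largest overlap obtainable by applying a contraction to the purifying factor. Hence there are contractions $A_n:\mathcal F_n\to\cH''\otimes\mathcal F$ with $A_n\psi^n_{u_i}\to\Phi\otimes\chi_{u_i}$ for each $i$. Letting $\delta$ decrease slowly with $n$, we obtain
$$
\sup_{u\in\mathcal U}\|A_n\psi^n_u-\Phi\otimes\chi_u\|\to0 .
$$
Since $A_n$ is a contraction, also $A_n^*(\Phi\otimes\chi_u)-\psi^n_u\to0$ uniformly. The channel $\Gamma_n$ applies $A_n$ and keeps only $\mathcal F$. The channel $\Gamma'_n$ adjoins the appropriate reduced state of $\Phi$ and applies $A_n^*$. In both cases the missing trace, which tends to zero, is assigned to a fixed state.
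\end{proof}

\section{Mixing quantum Markov chains}

Let $V_\theta:\cH\to\cH\otimes\cK$ be isometries, defined for $\theta$ near $0\in\mathbb{R}^p$. We write
$$
T_{\theta*}(\sigma)=\Tr_\cK(V_\theta\sigma V_\theta^*),\qquad T_*=T_{0*},\qquad T(X)=V_0^*XV_0,\qquad \Delta_\theta=V_\theta-V_0 .
$$
Throughout, $V_0$ is \emph{mixing}: there is a state $\rho$ such that $\|T_*^n(\sigma)-\rho\|_1\to0$ for every state $\sigma$. By linearity $T_*^n(\sigma)\to\Tr(\sigma)\rho$ for every trace class $\sigma$. For $\theta\neq0$ the chain need not have a stationary state.

\subsection{The time-reversed chain}

Let $\Omega\in\cH\otimes\cB$ be a minimal purification of $\rho$, so that the vectors $X\Omega$ with $X\in B(\cH)$ are dense. The vector $V_0\Omega$ also purifies $\rho$. There is therefore an isometry $W:\cB\to\cK\otimes\cB$, the absorber, with
$$
V_0\Omega=W\Omega .
$$
On $\cH\otimes\cB$ we define
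$$
P_\theta=W^*V_\theta,\qquad P=P_0,\qquad D=V_0-W .
$$
The $P_\theta$ are contractions, $P\Omega=P^*\Omega=\Omega$, and $P^*X\Omega=T(X)\Omega$. Thus $P$ is the time reversal of $T$. Directly from the definitions,
\begin{equation}\label{eq.basic}
1-P=D^*V_0=-W^*D,\qquad \re\langle y,(1-P_\theta)y\rangle=\tfrac12\|(V_\theta-W)y\|^2 .
\end{equation}
By mixing,
$$
\langle X\Omega,P^ty\rangle=\Tr\left[X^*T_*^t\left(\Tr_\cB|y\rangle\langle\Omega|\right)\right]\to\langle X\Omega,\Omega\rangle\langle\Omega,y\rangle .
$$
Hence the kernels of $1-P$, $1-P^*$ and $D$ all equal $\mathbb{C}\Omega$, and the range of $1-P$ is dense in $\Omega^\perp$.

Let $\|r\|_{-1}\in[0,\infty]$ be the smallest $c$ such that $|\langle y,r\rangle|\le c\|Dy\|$ for all $y$. By \eqref{eq.basic},
\begin{equation}\label{eq.norms}
\|r\|\le2\|r\|_{-1},\qquad \tfrac12\|Dg\|\le\|(1-P)g\|_{-1}\le\|g\| .
\end{equation}

\subsection{Perturbation without a gap}

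We call the family $V_\theta$ \emph{regular} if the following hold.
\begin{itemize}
\item[(R1)] The maps $\theta\mapsto V_\theta\varphi$ and $\theta\mapsto V_\theta^*\eta$ are differentiable at $0$ for $\varphi$ and $\eta$ in dense subspaces.
\item[(R2)] $V_\theta\Omega=V_0\Omega+\zeta(\theta)+\xi(\theta)+o(|\theta|^2)$, with $\zeta$ linear and $\xi$ quadratic.
\item[(R3)] $\sup_{t\ge0}\Tr\left[T_{\theta*}^t(\rho)\,\Delta_\theta^*\Delta_\theta\right]=O(|\theta|^2)$.
\end{itemize}
Every family that is twice differentiable in operator norm is regular, in particular $e^{-i\theta H}V_0$ with $H$ bounded. Unbounded generators are also allowed. For example, (R3) follows from (R2) if $\rho$ is stationary for all $\theta$. Note that (R1) implies $V_\theta\to V_0$ strongly.

The linear form $\langle V_0\Omega,\zeta(\theta)\rangle$ is purely imaginary. Multiplying $V_\theta$ by a phase, we assume from now on that it vanishes. Then $\kappa(u):=W^*\zeta(u)$ is orthogonal to $\Omega$. Our condition of Kipnis--Varadhan type is
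\begin{equation}\tag{KV}
\inf_{g\in\cH\otimes\cB}\|\kappa(u)-(1-P)g\|_{-1}=0\qquad\text{for every }u\in\mathbb{R}^p .
\end{equation}
It suffices to check it on a basis of $\mathbb{R}^p$. It holds whenever the Poisson equation $(1-P)g=\kappa(u)$ is solvable, and therefore always when $\dim\cH<\infty$.

If (KV) holds and $g_l$ is a minimising sequence, then $Dg_l$ is Cauchy by \eqref{eq.norms}, and its limit does not depend on the sequence. This defines the linear map
\begin{equation}\label{eq.Lambda}
\Lambda(u)=\zeta(u)+\lim_{l\to\infty}Dg_l\ \in\ \cH\otimes\cK\otimes\cB .
\end{equation}
By \eqref{eq.basic} and \eqref{eq.norms}, $W^*\Lambda(u)=0$.

The next theorem takes the place of the expansion of the leading eigenvector in \cite{Guta}. Without a gap such an eigenvector need not exist, so we construct an approximate one. The proof is in the appendix.

\begin{thm}\label{th.pert}
Let $V_\theta$ be regular and satisfy {\rm (KV)}. There is a real quadratic form $\alpha$ with the following property. Put $\lambda(u)=i\alpha(u)-\frac12\|\Lambda(u)\|^2$. If $u_n\to u$ and $\theta_n=u_n/\sqrt n$, there are vectors $\Omega_n\in\cH\otimes\cB$ such that, in norm,
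$$
\Omega_n\to\Omega,\qquad \sqrt n\,(V_{\theta_n}-W)\Omega_n\to\Lambda(u),\qquad n(P_{\theta_n}-1)\Omega_n\to\lambda(u)\Omega .
$$
\end{thm}

We record one estimate that does not use (KV). For real $\beta$ and $z=n/(n+1)$, the vector
\begin{equation}\label{eq.res}
x=(1-z)\sum_{t\ge0}z^te^{-i\beta t}P_\theta^t\Omega\qquad\text{solves}\qquad x+n(1-e^{-i\beta}P_\theta)x=\Omega .
\end{equation}
Uniformly in $n$ and $\beta$,
\begin{equation}\label{eq.resbounds}
\|x\|\le1,\qquad n\|(V_\theta-e^{i\beta}W)x\|^2\le2,\qquad \|\Delta_\theta x\|=O(|\theta|).
\end{equation}
The second bound follows by pairing the equation with $x$ and taking real parts. For the third, $W^*$ is a contraction that does not act on $\cH$. By induction, the reduced operator of $P_\theta^t\Omega$ on $\cH$ is therefore at most $T_{\theta*}^t(\rho)$, and (R3) applies to each term of the series.

\section{Main results}\label{sec.main}

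We first prove LAN under (KV), and then examine to what extent this condition is necessary.

\subsection{Quantum Fisher information and LAN}

For local parameters $u,v$ define the trace norm contraction
$$
\cT_{u,v}(\sigma)=\Tr_\cK\left(V_{v/\sqrt n}\,\sigma\,V_{u/\sqrt n}^*\right).
$$
The trace of $\cT_{u,v}^n(|\varphi\rangle\langle\varphi|)$ is the inner product of $V_{u/\sqrt n}(n)\varphi$ and $V_{v/\sqrt n}(n)\varphi$. Let $F^{(n)}(u)$ be the quantum Fisher information at $s=0$ of the purified stationary model $s\mapsto V_{su}(n)\Omega$.

\begin{thm}\label{th.lan}
Let $\cH$ and $\cK$ be separable. Let $V_\theta$ be a regular family with $V_0$ mixing, and assume {\rm (KV)}.

{\rm (i)} For every trace class $\sigma$, uniformly for $u,v$ in compact sets,
\begin{equation}\label{eq.main}
\left\|\cT_{u,v}^n(\sigma)-e^{i(\alpha(v)-\alpha(u))}\left\langle\chi(\Lambda(u)),\chi(\Lambda(v))\right\rangle\Tr(\sigma)\,\rho\right\|_1\to0 .
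\end{equation}

{\rm (ii)} For every initial state, both the joint model and the output model with $\theta=u/\sqrt n$ converge strongly to $\{\chi(\Lambda(u)):u\in\mathbb{R}^p\}$.

{\rm (iii)} $F^{(n)}(u)/n\to F(u):=4\|\Lambda(u)\|^2$. If $V_\theta=e^{-i\theta H}V_0$ with $H$ bounded and $\langle H\rangle=0$, then
\begin{equation}\label{eq.F}
F=4\Big[\langle H^2\rangle+\sum_{j\ge0}\left\langle\{H,T^j(K)\}\right\rangle\Big],
\end{equation}
where $\langle\cdot\rangle=\Tr(V_0\rho V_0^*\,\cdot\,)$ and the series is summed in the sense of Ces\`aro.
\end{thm}

In finite dimension, the trace of \eqref{eq.main} together with \eqref{eq.F} is Theorem 4 of \cite{Guta}. Part (ii) has the usual operational meaning. If $p=1$ and $F>0$, apply $\Gamma_n$ to the output and measure the displaced quadrature. This gives an estimator for which $\sqrt n(\hat\theta_n-\theta)$ converges in law to $N(0,F^{-1})$, uniformly for bounded $u$.

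\begin{proof}
(i) The limit in \eqref{eq.main} is continuous in $(u,v)$, so it is enough to consider sequences $u_n\to u$ and $v_n\to v$. Write $\cT=\cT_{u_n,v_n}$. Since $V_\theta\to V_0$ strongly, $\cT(\sigma)\to T_*(\sigma)$ for each fixed $\sigma$. Let $\Omega_n^u,\Omega_n^v$ be the vectors of Theorem \ref{th.pert}, and put
$$
\sigma_n=\Tr_\cB|\Omega^v_n\rangle\langle\Omega^u_n|,\qquad
\tau=\Tr_{\cK\otimes\cB}|\Lambda(v)\rangle\langle\Lambda(u)|,\qquad
\mu=\overline{\lambda(u)}+\lambda(v)+\Tr\,\tau .
$$
Then $\sigma_n\to\rho$. Moreover, $e^\mu$ is the coefficient of $\Tr(\sigma)\rho$ in \eqref{eq.main}, and $\re\mu\le0$.

To compute $\cT(\sigma_n)$, insert $V_\theta\Omega_n=W\Omega_n+(V_\theta-W)\Omega_n$ on both sides. In the two cross terms, $W$ can be moved across the partial trace, where it produces $W^*(V_\theta-W)=P_\theta-1$. Theorem \ref{th.pert} gives
$$
n\left(\cT(\sigma_n)-\sigma_n\right)\to\left(\overline{\lambda(u)}+\lambda(v)\right)\rho+\tau .
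$$
Fix $m$ and set $\sigma_n'=\sigma_n+n^{-1}\sum_{t<m}T_*^t(\tau)$. For $\sigma'_n$ the same limit holds with $T_*^m(\tau)$ in place of $\tau$. Hence
$$
\limsup_{n}\ n\left\|\cT(\sigma_n')-e^{\mu/n}\sigma'_n\right\|_1\le\left\|T_*^m(\tau)-\Tr(\tau)\rho\right\|_1 .
$$
The right side tends to $0$ as $m\to\infty$. Summing over at most $n$ steps, we obtain
$$
\max_{t\le n}\left\|\cT^t(\rho)-e^{\mu t/n}\rho\right\|_1\to0 .
$$
For general $\sigma$, the distance from $\cT^n(\sigma)$ to $\Tr(\sigma)\cT^{n-m}(\rho)$ is at most $\|\cT^m(\sigma)-\Tr(\sigma)\rho\|_1$. This vanishes as $n\to\infty$ and then $m\to\infty$, which proves (i).

(ii) Purify the initial state to $\varphi\in\cH\otimes\mathcal R$, with reduced state $\sigma_{\mathcal R}$ on $\mathcal R$. Approximating $\varphi$ by vectors of finite Schmidt rank, we get from (i) that
$$
(\cT_{u,v}^n\otimes{\rm Id})(|\varphi\rangle\langle\varphi|)\to e^\mu\rho\otimes\sigma_{\mathcal R},
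$$
uniformly on compact sets. Now apply Theorem \ref{th.strong} with $\cH'=\cH\otimes\mathcal R$ and $\chi_u=e^{i\alpha(u)}\chi(\Lambda(u))$.

(iii) We have $V_0(t)\Omega=W(t)\Omega$, where the iterate $W(t)$ creates the atoms in reverse order. For $\eta\in\cH\otimes\cK\otimes\cB$ define
$$
\Sigma_n\eta=\sum_{t=1}^nV_0(n-t)W(t-1)\eta ,
$$
with the atom of $\eta$ in position $t$. Write $\zeta=\zeta(u)$. The identity
$$
V_\theta(n)\Omega-V_0(n)\Omega=\sum_{t=1}^nV_\theta(n-t)W(t-1)\Delta_\theta\Omega
$$
shows that $\Sigma_n\zeta$ is the derivative of the state. It is orthogonal to the state, so $F^{(n)}(u)=4\|\Sigma_n\zeta\|^2$. For $s<t$, the inner product of the terms $t$ and $s$ of $\Sigma_n\eta$ is $\langle V_0^*\eta,P^{t-s-1}W^*\eta\rangle$. Thus
\begin{equation}\label{eq.var}
\|\Sigma_n\eta\|^2=n\|\eta\|^2+2\,\re\sum_{m=0}^{n-1}\sum_{j<m}\langle V_0^*\eta,P^jW^*\eta\rangle .
\end{equation}
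In particular $\|\Sigma_n\eta\|=\sqrt n\|\eta\|$ if $W^*\eta=0$. Also, $\Sigma_nDg=V_0(n)g-W(n)g$ has norm at most $2\|g\|$.

Next let $\|r\|_{-1}<\infty$ and solve $g/n+(1-P)g=r$. Pairing with $g$ gives
$$
\|g\|^2/n+\tfrac12\|Dg\|^2\le\|r\|_{-1}\|Dg\| ,
$$
so $\|Dg\|\le2\|r\|_{-1}$ and $\|g\|\le\sqrt n\,\|r\|_{-1}$. Since $Wr=(1-WW^*)Dg-Dg+Wg/n$, it follows that
$$
\|\Sigma_nWr\|\le\sqrt n\,\|Dg\|+3\|g\|\le5\sqrt n\,\|r\|_{-1}.
$$
Finally, take $g_l$ as in \eqref{eq.Lambda} and put $r_l=\kappa(u)-(1-P)g_l$. Then
$$
\zeta=(1-WW^*)(\zeta+Dg_l)-Dg_l+Wr_l .
$$
Apply the three estimates to the three terms, and let first $n$ and then $l$ tend to infinity. This gives $\|\Sigma_n\zeta\|/\sqrt n\to\|\Lambda(u)\|$.

For $\zeta=-iHV_0\Omega$ we have $\langle V_0^*\zeta,P^jW^*\zeta\rangle=\langle T^j(K)H\rangle$, so \eqref{eq.var} yields \eqref{eq.F}.
\end{proof}

\subsection{Necessary conditions}

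In this subsection $p=1$, and we write $\zeta=\zeta(1)$ and $\kappa=\kappa(1)$. A closed subspace $\mathcal E\subset\cH\otimes\cB$ is called \emph{sectorial} if it is invariant under $P$ and $P^*$ and, for some $c$,
\begin{equation}\label{eq.sector}
|\langle y,(1-P)g\rangle|\le c\,\|Dy\|\,\|Dg\|,\qquad y,g\in\mathcal E .
\end{equation}
By the Cauchy--Schwarz inequality, \eqref{eq.sector} holds if $P$ is selfadjoint on $\mathcal E$. The whole space is therefore sectorial under the detailed balance condition $\Tr(\rho X^*T(Y))=\Tr(\rho T(X)^*Y)$. By \eqref{eq.basic} it is also sectorial if $D$ is bounded below on $\Omega^\perp$, as in finite dimension.

\begin{thm}\label{th.converse}
Let $V_\theta$ be a regular one-parameter family with $V_0$ mixing. Let $\varphi$ be a pure initial state, possibly entangled with an ancilla that is included in the joint model.

{\rm (a)} Suppose that no $w\in\overline{{\rm Ran}\,D}$ satisfies $W^*(\zeta+w)=0$. Then $F^{(n)}/n\to\infty$, and for every $u\ne0$
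\begin{equation}\label{eq.orth}
\frac1n\sum_{t<n}\left|\left\langle V_0(t)\varphi,V_{u/\sqrt n}(t)\varphi\right\rangle\right|^2\to0 .
\end{equation}
In particular, the joint model does not satisfy LAN.

{\rm (b)} If $\kappa$ lies in a sectorial subspace, the following are equivalent:
\begin{itemize}
\item condition {\rm (KV)};
\item $\|\kappa\|_{-1}<\infty$;
\item $\liminf_n F^{(n)}/n<\infty$;
\item the joint model satisfies LAN.
\end{itemize}

{\rm (c)} If $\rho$ is pure, then {\rm (KV)} holds if and only if every regular family with the same $V_0$ and $\zeta$ satisfies \eqref{eq.main} for some linear $\Lambda$ and quadratic $\alpha$.
\end{thm}

For a bounded generator, the second condition in (b) can be written without the absorber. Indeed $-iK\Omega-\kappa=D^*\zeta$, so $\|\kappa\|_{-1}$ is finite exactly when, for some $c$,
$$
|\Tr(\rho X^*K)|^2\le c\,\re\Tr\left[\rho X^*(X-T(X))\right]\qquad\text{for all }X\in B(\cH).
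$$

\begin{proof}[Proof of {\rm (a)}]
Put $G_m=\sum_{j<m}P^j\kappa$. Then
$$
\zeta+V_0G_m=WG_{m+1}+\eta_m\qquad\text{with}\qquad W^*\eta_m=0 .
$$
Taking squared norms, summing over $m<n$ and using \eqref{eq.var} gives the first identity below. Averaging over $m<n$ gives the second, where $g_n=n^{-1}\sum_{m<n}G_m$:
$$
\tfrac14F^{(n)}=\|G_n\|^2+\sum_{m<n}\|\eta_m\|^2,\qquad
\zeta+Dg_n=\frac1nWG_n+\frac1n\sum_{m<n}\eta_m .
$$
Suppose $F^{(n)}/n$ is bounded along a subsequence. Along it, $Dg_n$ is bounded and $W^*(\zeta+Dg_n)\to0$. A weak limit point $w$ of $Dg_n$ then contradicts the hypothesis.

We turn to \eqref{eq.orth}. By the last step in the proof of Theorem \ref{th.lan}(i), it suffices to take $\varphi=\Omega$. The overlaps are then $c_n(t)=\langle\Omega,P_\theta^t\Omega\rangle$ with $\theta=u/\sqrt n$. Suppose that $\sum_{t<n}|c_n(t)|^2\ge\delta n$ along a subsequence. With $z=n/(n+1)$, the function
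$$
h(\beta)=2\,\re\langle\Omega,(1-ze^{-i\beta}P_\theta)^{-1}\Omega\rangle-1
$$
is nonnegative, because $P_\theta$ is a contraction. Its mean over $\beta\in[0,2\pi]$ is $1$. Its mean square is
$$
1+2\sum_{t\ge1}z^{2t}|c_n(t)|^2\ge e^{-2}\delta n .
$$
Hence $h(\beta_n)\ge e^{-2}\delta n$ for some $\beta_n$. For the corresponding vector $x_n$ in \eqref{eq.res}, $\re\langle\Omega,x_n\rangle$ is bounded away from zero.

By \eqref{eq.resbounds}, $(V_0-e^{i\beta_n}W)x_n=O(n^{-1/2})$. Pairing with $V_0\Omega=W\Omega$ shows that $e^{i\beta_n}-1=O(n^{-1/2})$, and so $Dx_n=O(n^{-1/2})$. Since $\ker D=\mathbb{C}\Omega$, we can pass to a further subsequence with
$$
x_n\rightharpoonup c\,\Omega,\qquad \sqrt n\,Dx_n\rightharpoonup c\,u\,w,\qquad \sqrt n\,(e^{i\beta_n}-1)\to b,
$$
where $c\ne0$ and $w\in\overline{{\rm Ran}\,D}$. The vectors $\sqrt n\Delta_\theta x_n$ are bounded, and by (R1) $\sqrt n\Delta_\theta^*\eta$ converges in norm for a dense set of $\eta$. Therefore $\sqrt n\Delta_\theta x_n\rightharpoonup c\,u\,\zeta$.

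Equation \eqref{eq.res} gives $\sqrt n\,(P_\theta-e^{i\beta_n})x_n\to0$. In the weak limit this reads $uW^*(\zeta+w)=b\,\Omega$. The left side is orthogonal to $\Omega$, so it vanishes. This contradicts the hypothesis and proves \eqref{eq.orth}.

Strong convergence preserves trace distances in the limit. Under LAN, the terms of \eqref{eq.orth} with $t\ge n/2$ would therefore be bounded away from zero, since their local parameters $u\sqrt{t/n}$ are bounded. Hence LAN fails.
\end{proof}

\begin{proof}[Proof of {\rm (b)}]
Let $\Pi$ project onto a sectorial subspace $\mathcal E$ containing $\kappa$. It commutes with $D^*D=2-P-P^*$, so $\|D\Pi y\|\le\|Dy\|$. For $r\in\mathcal E$, the norm $\|r\|_{-1}$ can thus be tested on $y\in\mathcal E$.

By Theorem \ref{th.lan}, (KV) implies the last two statements. By (a), either of these gives vectors $g_l$ with $Dg_l$ bounded and $(1-P)g_l\to\kappa$. Replacing $g_l$ by $\Pi g_l$ and using \eqref{eq.sector}, we find $\|\kappa\|_{-1}<\infty$.

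Now assume $\|\kappa\|_{-1}<\infty$. By \eqref{eq.sector}, the form $B(Dy,Dg)=\langle y,(1-P)g\rangle$ extends to a bounded form on $\overline{D\mathcal E}$, and $\re B(w,w)=\frac12\|w\|^2$. The Lax--Milgram lemma gives $w\in\overline{D\mathcal E}$ with $B(Dy,w)=\langle y,\kappa\rangle$ for all $y\in\mathcal E$. Then $\|\kappa-(1-P)g\|_{-1}\le c\|w-Dg\|$ for $g\in\mathcal E$, which proves (KV).
\end{proof}

\begin{proof}[Proof of {\rm (c)}]
One direction is Theorem \ref{th.lan}. For the other, suppose that the infimum in (KV) exceeds some $\delta>0$. Here $\cB=\mathbb{C}$. We shall find slowly relaxing vectors and tune them into resonance with $\Omega$.

Let $E_l$ be increasing finite-dimensional subspaces of $\cH$ that contain $V_0^*\zeta$ and have dense union. There are vectors $y_l$ with
$$
y_l\perp(1-P)E_l,\qquad\langle y_l,\kappa\rangle=1,\qquad\|Dy_l\|\le1/\delta .
$$
Otherwise $|\langle y,\kappa\rangle|\le\delta\|Dy\|$ for all $y\perp(1-P)E_l$. The Hahn--Banach theorem would then give $r$ with $\|r\|_{-1}\le\delta$ and $\kappa-r\in(1-P)E_l$, which is excluded.

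We may take $y_l\perp\Omega$. The vectors $f_l=(1-P^*)y_l=V_0^*Dy_l$ are bounded and orthogonal to $E_l$ and $\Omega$, so $f_l\rightharpoonup0$. A weak limit of a subsequence of $y_l$ would lie in $\mathbb{C}\Omega$, contrary to $\langle y_l,\kappa\rangle=1$. Hence $\theta_l:=1/\|y_l\|\to0$, and we may assume that the $\theta_l$ are distinct. The unit vectors $\hat y_l=\theta_ly_l$ tend weakly to zero, because $D\hat y_l\to0$ and $\hat y_l\perp\Omega$.

Let $b_l$ be the component of $W\hat y_l$ orthogonal to $V_0\Omega$ and $\zeta$. Since $\langle V_0\Omega,W\hat y_l\rangle=0$ and $\langle\zeta,W\hat y_l\rangle=\theta_l$, we have $b_l=W\hat y_l+O(\theta_l)$. Define the skew-adjoint operators
\begin{align*}
J&=|\zeta\rangle\langle V_0\Omega|-|V_0\Omega\rangle\langle\zeta|,\\
J_l&=|V_0f_l\rangle\langle b_l|-|b_l\rangle\langle V_0f_l|+i\,\im\langle f_l,\hat y_l\rangle\,|b_l\rangle\langle b_l| .
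\end{align*}
The $J_l$ are uniformly bounded, tend strongly to zero, and annihilate $V_0\Omega$ and $\zeta$. Put $V_\theta=e^{\theta(J-J_l)}V_0$ for $\theta=\theta_l$, and $V_\theta=e^{\theta J}V_0$ for all other $\theta$. This family is regular and has tangent vector $\zeta$.

Let $\theta=\theta_l$. We have
$$
JW\hat y_l=O(\theta),\qquad \langle V_0f_l,W\hat y_l\rangle=\langle f_l,\hat y_l\rangle+O(\theta),\qquad \re\langle f_l,\hat y_l\rangle=\tfrac\theta2\|Dy_l\|^2 .
$$
Therefore $J_lW\hat y_l=V_0f_l+O(\theta)$, and
$$
P_\theta^*\hat y_l=P^*\hat y_l+\theta f_l+O(\theta^2)=\hat y_l+\theta^2e_l
$$
with $e_l$ bounded. Moreover
$$
\theta^2\langle e_l,\Omega\rangle=\langle W\hat y_l,e^{\theta J}V_0\Omega\rangle=\theta^2+O(\theta^4).
$$

Suppose that \eqref{eq.main} held for this family. Taking $u=0$ and $\sigma=\rho$ would give, for some constant $\lambda$,
$$
P_\theta^t\Omega=e^{\lambda t\theta^2}\Omega+o(1)\qquad\text{uniformly for }t\le\theta^{-2}.
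$$
For $0<s\le1$ and $n=\lfloor s/\theta^2\rfloor$, telescoping gives
$$
\langle\hat y_l,P_\theta^n\Omega\rangle=\theta^2\sum_{t<n}\langle e_l,P_\theta^t\Omega\rangle .
$$
As $l\to\infty$, the left side tends to $0$ and the right side to $\int_0^se^{\lambda r}dr$. For small $s$ this is a contradiction.
\end{proof}

\section{Examples}\label{sec.ex}

\subsection{The Jaynes--Cummings maser}

Let $\cH=\ell^2(\mathbb{N})$ carry an oscillator with number operator $N=a^*a$. Each two-level atom is purified by a reference qubit, which is part of the output:
$$
\psi=\frac{|00\rangle+\sqrt q\,|11\rangle}{\sqrt{1+q}},\qquad0<q<1 .
$$
The unknown parameters are the Rabi angle $\phi$ and the cavity frequency $\omega$ in
$$
V_{\phi,\omega}\,\varphi=e^{-i\omega N}e^{-i\phi H}(\varphi\otimes\psi),\qquad H=a\sigma_++a^*\sigma_- .
$$
We work near a non-resonant point, meaning that $\sin(\phi\sqrt m)\ne0$ for all $m\ge1$. Let $\rho=(1-q)q^N$ and let $\rho_{\rm at}$ be the reduced state of the atom. The product $\rho\otimes\rho_{\rm at}$ commutes with $H$ and $N$, so $\rho$ is stationary for all parameters. As $N$ has finite moments of all orders in $\rho$, the family is regular.

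Mixing is known \cite{Bruneau}, and we include a short argument. The photon number is an irreducible aperiodic birth and death chain. It is reversible with respect to $\pi_m=(1-q)q^m$, and the stationary flow from $m$ to $m-1$ is
$$
c_m=\pi_m\,\frac{\sin^2(\phi\sqrt m)}{1+q}.
$$
Hence $T_*^t(|m\rangle\langle m|)\to\rho$. For $m\ne m'$, measure the output in the standard basis. Then $\|T_*^t(|m\rangle\langle m'|)\|_1$ is at most the Hellinger affinity between the laws of the records of length $t$ started from $m$ and from $m'$. The record reveals the changes of the photon number. By recurrence, the smallest cumulative change is almost surely minus the initial number. The two laws of the infinite record are thus mutually singular, and the affinity tends to zero. This proves mixing.

There is no spectral gap. Indeed $\liminf_m\sin^2(\phi\sqrt m)=0$, so the ratio of the Dirichlet form to the variance is not bounded below on the indicators of the sets $\{N\ge m\}$.

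Consider first the direction $\phi$. For $X\in B(\cH)$ and $X'=e^{i\omega N}Xe^{-i\omega N}$,
$$
\langle X\Omega,\kappa_\phi\rangle=-i\,\Tr\left[(\rho\otimes\rho_{\rm at})X'^*H\right]=0 .
$$
So (KV) holds with $g=0$, and $\Lambda_\phi=\zeta_\phi$. When $\omega$ is known, the output satisfies LAN at every non-resonant $\phi$, with
$$
F_\phi=4\,\Tr\left[(\rho\otimes\rho_{\rm at})H^2\right]=\frac{8q}{1-q^2}.
$$

In the direction $\omega$ we have $\kappa_\omega=-i(N-\langle N\rangle)\Omega$. The closed span of the vectors $f(N)\Omega$ is invariant under $P$ and $P^*$, because $T$ and $T_*$ preserve diagonal operators. On it, $P$ is the selfadjoint birth and death operator, so Theorem \ref{th.converse}(b) applies. With $\nabla f(m)=f(m)-f(m-1)$, summation by parts gives
$$
\|Df(N)\Omega\|^2=2\sum_{m\ge1}c_m|\nabla f(m)|^2,\qquad
\langle f(N)\Omega,\kappa_\omega\rangle=-i\sum_{m\ge1}mq^m\,\overline{\nabla f(m)} .
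$$
Hence $2\|\kappa_\omega\|_{-1}^2=\sum_{m}m^2q^{2m}/c_m$. It follows that \emph{the two-parameter joint model satisfies LAN if and only if}
$$
Z(\phi):=\sum_{m\ge1}\frac{m^2q^m}{\sin^2(\phi\sqrt m)}<\infty .
$$
In that case the output has the same limit, and \eqref{eq.var} with the spectral theorem gives
$$
F_\omega=8\,\frac{1+q}{1-q}\,Z(\phi)-\frac{4q}{(1-q)^2}.
$$
Since $\langle\psi|H|\psi\rangle=0$, the vector $\Lambda_\phi$ is orthogonal to the ranges of both $V_0$ and $W$, and hence to $\Lambda_\omega$. The two parameters displace independent modes, so both Fisher bounds are attained together.

By the Borel--Cantelli lemma, almost every $\phi$ satisfies $|\sin(\phi\sqrt m)|\ge m^{-2}$ for large $m$, and then $Z(\phi)<\infty$. On the other hand, $Z$ is lower semicontinuous and is infinite on the countable dense set of resonant angles. Thus LAN holds for almost every $\phi$ and fails on a dense $G_\delta$ set of non-resonant $\phi$.

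\subsection{A mixing chain with finite Fisher information and no Gaussian limit}

Without a sector inequality, a finite Fisher information per atom does not imply LAN.

\begin{thm}\label{th.counter}
There are a mixing isometry $V_0$ with pure stationary state $\Omega$, and a hamiltonian $H$ of rank two with $K=V_0^*HV_0=0$, such that $V_\theta=e^{-i\theta H}V_0$ has the following properties. Its Fisher information is $F^{(n)}=4n$. For $s=(u^2+v^2)/2>0$,
\begin{equation}\label{eq.nonG}
\left\langle V_{u/\sqrt n}(n)\Omega,V_{v/\sqrt n}(n)\Omega\right\rangle\to e^{-s}+uv\,\frac{1-e^{-s}}{s}.
\end{equation}
The trace distance between the output states at $\theta=u/\sqrt n$ and at $\theta=0$ tends to zero.
\end{thm}

The limit \eqref{eq.nonG} vanishes at $u=-v=\sqrt{\log2}$, which is impossible for coherent states. The information stays in the system. A similar effect was observed in \cite{Guta} at a point where the chain is not mixing.

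\begin{proof}
We use a model space from the theory of contractions \cite{NF}. Let $\mathsf H^2$ be the Hardy space of the disc and $Bf=(f-f(0))/z$ the backward shift. Put
$$
\Theta(z)=\exp\Big(-\frac{1+z}{1-z}\Big),\qquad\mathcal M=\mathsf H^2\ominus\Theta\mathsf H^2 .
$$
The function $\Theta$ is inner. Hence $\|\Theta\|=1$, and $B$ maps $\mathcal M\oplus\mathbb{C}\Theta$ into $\mathcal M$. Let $\cH=\mathbb{C}\Omega\oplus\mathcal M$ and $\cK=\mathbb{C}^2$. The map
$$
Rf=Bf\otimes|0\rangle+f(0)\,\Omega\otimes|1\rangle
$$
is an isometry from $\mathcal M\oplus\mathbb{C}\Theta$ into $\cH\otimes\cK$. Define $V_0\Omega=\Omega\otimes|0\rangle$ and $V_0=R$ on $\mathcal M$. Since $B^n\to0$ strongly, $V_0$ is mixing.

The unit vector $\zeta=R\Theta$ is orthogonal to the range of $V_0$. Take $H=i(|\zeta\rangle\langle V_0\Omega|-|V_0\Omega\rangle\langle\zeta|)$. Then $K=0$, and
$$
V_\theta\Omega=\cos\theta\,V_0\Omega+\sin\theta\,\zeta,\qquad V_\theta=V_0\ \text{ on }\mathcal M .
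$$
Equation \eqref{eq.var} gives $F^{(n)}=4n$.

We compare the true state with the one in which at most one excitation is created,
$$
\Psi_\theta(n)=\cos^n\theta\;V_0(n)\Omega+\sin\theta\sum_{t=1}^n\cos^{t-1}\theta\;V_0(n-t)W(t-1)\zeta .
$$
The $n+1$ vectors on the right are orthonormal. So $\Psi_\theta(n)$ is a unit vector, and the inner products of the $\Psi_{u/\sqrt n}(n)$ have the limit \eqref{eq.nonG}.

The part of $\Psi_\theta(t)$ in which some atom is excited has the form $\Omega\otimes o_t$. The coordinates of $o_t$ are the first $t$ Taylor coefficients of $\sin\theta\,\Theta(z)/(1-z\cos\theta)$. Let $\theta=u/\sqrt n$ and apply Parseval's identity on the circle $z=(1-1/n)e^{ix/n}$. For large $n$ and an absolute constant $C$,
$$
\max_{t\le n}\|o_t\|^2\le Cu^2\int_{-\pi n}^{\pi n}\left|\Theta\big((1-1/n)e^{ix/n}\big)\right|^2\frac{dx}{1+x^2}.
$$
We have $|\Theta(z)|=\exp(-(1-|z|^2)/|1-z|^2)\le1$, and this tends to zero for each fixed $x$. By dominated convergence, $\max_{t\le n}\|o_t\|\to0$.

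Finally,
$$
\Psi_\theta(t+1)=V_\theta\Psi_\theta(t)-(\Delta_\theta\Omega)\otimes o_t,\qquad V_\theta^*\Delta_\theta\Omega=(1-\cos\theta)\Omega .
$$
Each step therefore changes the overlap with the true state by at most $(1-\cos\theta)\|o_t\|$, so
$$
|1-\langle V_\theta(n)\Omega,\Psi_\theta(n)\rangle|\le n(1-\cos\theta)\max_{t\le n}\|o_t\|\to0 .
$$
This proves \eqref{eq.nonG}. Since $\|o_n\|\to0$, the output is asymptotically $|0\rangle^{\otimes n}$.
\end{proof}

\section{Conclusions and outlook}

Asymptotic normality of a mixing quantum Markov chain requires neither finite dimension nor a spectral gap. For regular families it is enough that the Poisson equation of the time-reversed chain can be solved approximately in the norm $\|\cdot\|_{-1}$. The system then decouples, and the output carries the full Fisher information. For sectorial chains there are only two possibilities: LAN holds, or the Fisher information is superlinear and states at distance $n^{-1/2}$ become orthogonal at most times.

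Some questions remain. Our convergence is uniform on compact sets of local parameters and comes with no rate, whereas rates are known in finite dimension \cite{GKG}. We have not treated periodic chains. When the stationary state is mixed and no sector inequality holds, there is still a gap between (KV) and the necessary condition of Theorem \ref{th.converse}(a).

\appendix
\section*{Appendix: Proof of Theorem \ref{th.pert}}

By (R1), $V_\theta g$ is differentiable at $0$ for $g$ in a dense subspace of $\cH\otimes\cB$. Write $\dot V(u)g$ for the derivative in the direction $u$. By (KV) and \eqref{eq.norms}, we can choose linear maps $u\mapsto g_l(u)$ into this subspace such that
$$
r_l(u):=\kappa(u)-(1-P)g_l(u)\qquad\text{satisfies}\qquad\|r_l(u)\|_{-1}\le|u|/l .
$$

We first identify $\lambda$. Define the complex quadratic forms
$$
\lambda_l(u)=\langle V_0\Omega,\ \xi(u)+\dot V(u)g_l(u)\rangle ,
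$$
and omit the argument $u$ for the moment. Expanding $\|V_\theta\Omega\|^2=1$ and $\langle V_\theta\Omega,V_\theta g_l\rangle=\langle\Omega,g_l\rangle$ gives
$$
\re\langle V_0\Omega,\xi\rangle=-\tfrac12\|\zeta\|^2,\qquad
\langle V_0\Omega,\dot Vg_l\rangle=-\langle\zeta,V_0g_l\rangle=-\langle\zeta,Dg_l\rangle-\langle\kappa,g_l\rangle .
$$
The vectors $Dg_l$ converge to $w=\Lambda-\zeta$, and $\|\kappa\|_{-1}<\infty$. Hence $\lambda_l$ converges to a quadratic form $\lambda$. Moreover
$$
\re\langle\kappa,g_l\rangle=\tfrac12\|Dg_l\|^2+\re\langle r_l,g_l\rangle\to\tfrac12\|w\|^2 .
$$
Thus $\re\lambda=-\frac12\|\zeta+w\|^2=-\frac12\|\Lambda\|^2$, and we set $\alpha=\im\lambda$.

Now let $u_n\to u$ and $\theta=u_n/\sqrt n$. Put $A_n=1+n(1-P_\theta)$, and let $x_n=A_n^{-1}\Omega$ be the vector \eqref{eq.res} with $\beta=0$. We compare $x_n$ with an explicit vector. Fix $l$. The range of $1-P$ is dense in $\Omega^\perp$, so there is $g'$ with
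$$
W^*\big(\xi(u)+\dot V(u)g_l(u)\big)-(1-P)g'=\lambda_l(u)\Omega+e,\qquad\|e\|\le1/l .
$$
Set $z_n=\Omega+g_l(u_n)/\sqrt n+g'/n$. By (R1) and (R2), as $n\to\infty$,
\begin{align*}
n(P_\theta-1)z_n&=\sqrt n\,r_l(u_n)+\lambda_l(u)\Omega+e+o(1),\\
\sqrt n\,(V_\theta-W)z_n&=\zeta(u)+Dg_l(u)+o(1),\\
\sqrt n\,\Delta_\theta z_n&=\zeta(u)+o(1).
\end{align*}
The difference $y_n=(1-\lambda_l(u))x_n-z_n$ therefore satisfies
$$
A_ny_n=\sqrt n\,r_l(u_n)+e+o(1).
$$
By \eqref{eq.resbounds} and the third expansion, $\limsup_n\sqrt n\|\Delta_\theta y_n\|\le M$ for some $M$ independent of $l$. Let
$$
E_n=\re\langle y_n,A_ny_n\rangle=\|y_n\|^2+\frac n2\|(V_\theta-W)y_n\|^2 .
$$
Since $D=(V_\theta-W)-\Delta_\theta$, we have $\sqrt n\|Dy_n\|\le\sqrt{2E_n}+M+o(1)$. Pairing the equation for $y_n$ with $y_n$ gives
$$
E_n\le\frac{|u_n|}{l}\left(\sqrt{2E_n}+M+o(1)\right)+\left(\frac1l+o(1)\right)\sqrt{E_n}.
$$
Hence $\limsup_nE_n=O(1/l)$.

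The vectors $x_n$ and $\sqrt n(V_\theta-W)x_n$ are bounded and do not depend on $l$. We may therefore let $l\to\infty$, and we find that $\Omega_n=(1-\lambda(u))x_n$ satisfies
$$
\Omega_n\to\Omega,\qquad\sqrt n\,(V_\theta-W)\Omega_n\to\Lambda(u).
$$
Finally, $A_nx_n=\Omega$ gives
$$
n(P_\theta-1)\Omega_n=\Omega_n-(1-\lambda(u))\Omega\to\lambda(u)\Omega .
$$
\qed

\begin{thebibliography}{99}
\bibitem{GK06} M. Gu\c{t}\u{a} and J. Kahn, Phys. Rev. A {\bf 73}, 052108 (2006).
\bibitem{KG09} J. Kahn and M. Gu\c{t}\u{a}, Commun. Math. Phys. {\bf 289}, 597 (2009).
\bibitem{Guta} M. Gu\c{t}\u{a}, \emph{Fisher information and asymptotic normality in system identification for quantum Markov chains}, arXiv:1007.0434.
\bibitem{GK15} M. Gu\c{t}\u{a} and J. Kiukas, \emph{Equivalence classes and local asymptotic normality in system identification for quantum Markov chains}, arXiv:1402.3535.
\bibitem{CBG} C. Catana, L. Bouten and M. Gu\c{t}\u{a}, \emph{Fisher informations and local asymptotic normality for continuous-time quantum Markov processes}, arXiv:1407.5131.
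\bibitem{GK17} M. Gu\c{t}\u{a} and J. Kiukas, J. Math. Phys. {\bf 58}, 052201 (2017).
\bibitem{GKG} F. Girotti, J. Kiukas and M. Gu\c{t}\u{a}, \emph{Asymptotic statistical theory of irreducible quantum Markov chains}, arXiv:2603.20761.
\bibitem{CHG} C. Catana, M. van Horssen and M. Gu\c{t}\u{a}, Phil. Trans. R. Soc. A {\bf 370}, 5308 (2012).
\bibitem{Levitt} M. Levitt, M. Gu\c{t}\u{a} and T. Kypraios, \emph{Identification and estimation of quantum linear input-output systems}, arXiv:1712.08531.
\bibitem{BP} L. Bruneau and C.-A. Pillet, J. Stat. Phys. {\bf 134}, 1071 (2009).
\bibitem{Bruneau} L. Bruneau, J. Stat. Phys. {\bf 155}, 888 (2014).
\bibitem{HJL} R. H\"opfner, J. Jacod and L. Ladelli, Probab. Theory Relat. Fields {\bf 86}, 105 (1990).
\bibitem{KV} C. Kipnis and S. R. S. Varadhan, Commun. Math. Phys. {\bf 104}, 1 (1986).
\bibitem{Varadhan} S. R. S. Varadhan, Ann. Inst. H. Poincar\'e Probab. Statist. {\bf 31}, 273 (1995).
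\bibitem{KLO} T. Komorowski, C. Landim and S. Olla, \emph{Fluctuations in Markov Processes} (Springer, 2012).
\bibitem{Kurtz} T. G. Kurtz, J. Funct. Anal. {\bf 12}, 55 (1973).
\bibitem{SRZ} K. Stannigel, P. Rabl and P. Zoller, New J. Phys. {\bf 14}, 063014 (2012).
\bibitem{YHP} D. Yang, S. F. Huelga and M. B. Plenio, Phys. Rev. X {\bf 13}, 031012 (2023).
\bibitem{Godley} A. Godley and M. Gu\c{t}\u{a}, Quantum {\bf 7}, 973 (2023).
\bibitem{Uhlmann} A. Uhlmann, Rep. Math. Phys. {\bf 9}, 273 (1976).
\bibitem{NF} B. Sz.-Nagy and C. Foia\c{s}, \emph{Harmonic Analysis of Operators on Hilbert Space} (North-Holland, 1970).
\end{thebibliography}

\end{document}
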